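# Optimal Soft Arc Consistency with a Finite Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted CSP asks for an assignment minimizing a sum of local costs, where any cost that reaches an upper bound $k$ counts as forbidden. Soft arc consistency (SAC) transformations move rational costs between cost functions in order to raise a lower bound $c_\varnothing$. For $k=\infty$ and bounded arity, one linear program gives the best transformation, known as OSAC [Cooper *et al.*, 2007].

When $k$ is finite, a transformation can push a tuple up to $k$ and so forbid it for good. A sequence of transformations, some of which lower $c_\varnothing$, may then do better than any single one.

We show that, for finite $k$, a sequence maximizing $c_\varnothing$ over all finite sequences can be found in polynomial time. Arities are unrestricted, provided each cost function is given by the list of its permitted tuples. The bound is never below the OSAC bound and can exceed it by an arbitrarily large factor.

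On languages satisfying the bounded width condition, the bound equals the optimum whenever it is at least $k/2$. This can always be arranged by adding $k$ to both $c_\varnothing$ and the upper bound. The constant $1/2$ is best possible, and no other finite language is solved in this way.

## 1 Introduction

Weighted constraint satisfaction problems (WCSP) are usually solved by branch and bound. The lower bound is a constant cost $c_\varnothing$, obtained by moving costs between cost functions without changing their sum. The upper bound $k$ is typically the cost of the best known solution, so it is finite during most of the search.

[Cooper *et al.*, 2007, Theorem 4.2] proved that, with rational costs, $k=\infty$ and bounded arity, a SAC transformation maximizing $c_\varnothing$ can be computed in polynomial time. For finite $k$, they observed that linear programming can be alternated with node consistency in polynomial time. This leaves open what the best reachable bound is. Cost moves stop being linear once costs saturate at $k$, and the reachable problems need not form a convex set.

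In this paper we determine that bound and compute it in polynomial time (Theorem 4.2). The operations are those of [Cooper *et al.*, 2007], which move costs in both directions, including out of $c_\varnothing$. Cost functions are given as lists of permitted tuples and may have any arity. Alternating OSAC with node consistency turns out never to improve on the first linear program, whereas an optimal sequence can improve on it by any factor.

We then identify the languages on which the new bound is exact (Theorem 6.1). After $k$ is added to $c_\varnothing$ and to the upper bound, optimal sequences solve a finite language if and only if it satisfies the bounded width condition. These are exactly the finite languages solved by some fixed level of the Sherali–Adams hierarchy [Thapper and Živný, 2017], a strictly larger class than the one solved by OSAC. Arc level operations therefore match that hierarchy on languages without creating any new scope.

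## 2 Preliminaries

Unless stated otherwise, $k$ is a positive rational. Costs are rationals in $[0,k]$, combined by $a\oplus b=\min\{k,a+b\}$.

A WCSP $P=(X,D,C,k)$ has variables $X$, a finite domain $D$ and cost functions $C$. These consist of a constant $c_\varnothing$ and one function $c_S:D^S\to[0,k]$ for each *scope* $S$, a nonempty subset of $X$. Every singleton is a scope, and we write $i$ for $\{i\}$. The cost of an assignment $x$ is
$$\mathcal V_P(x)=\min\Big\{k,\ c_\varnothing+\sum_S c_S(x[S])\Big\},$$
and $\mathrm{opt}(P)$ is the minimum of $\mathcal V_P$. Two problems are *equivalent* if they give every assignment the same cost.

An *entry* is a pair $e=(S,t)$ with $t\in D^S$. Its cost is $c(e)=c_S(t)$. It is *live* if $c(e)<k$ and *dead* otherwise. The input lists $X$, $D$, the scopes and the $N$ live entries, with all numbers in binary. For a set $F$ of entries, let $F_S=\{t:(S,t)\in F\}$.

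**Definition 2.1** *The* local polytope *$L(F)$ consists of the families $\mu=(\mu_S)$ in which $\mu_S$ is a probability distribution on $F_S$ whose marginal at each $i\in S$ is $\mu_i$.*

We write $\mu(e)=\mu_S(t)$ for $e=(S,t)$, and we put $\mu(\varnothing)=1$ and $c(\varnothing)=c_\varnothing$. The *support* of $\mu$ is the set of entries with $\mu(e)>0$. Its cost is
$$\langle c,\mu\rangle=c_\varnothing+\sum_{e\in F}c(e)\mu(e).$$
An assignment whose entries all lie in $F$ is identified with a 0/1 point of $L(F)$. A minimum over the empty set is $\infty$.

## 3 Soft arc consistency transformations

The operation Project$(S,i,a,\alpha)$ moves a cost $\alpha$ to $c_i(a)$ from the tuples of $c_S$ with $t[i]=a$. The operation UnaryProject$(i,\alpha)$ moves $\alpha$ from $c_i$ to $c_\varnothing$. In both, $\alpha$ may be negative.

A set of simultaneous operations is described by its *shift* $w=(p,u)$. Here $p_i^S(a)$ is the total projected from $c_S$ to $c_i(a)$, for $|S|>1$, and $u_i$ is the total projected from $c_i$ to $c_\varnothing$. These totals are arbitrary rationals. Put
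$$
\begin{aligned}
c^w_\varnothing&=c_\varnothing+\sum_i u_i,\\
c^w_i(a)&=c_i(a)-u_i+\sum_{S\ni i,\ |S|>1}p_i^S(a),\\
c^w_S(t)&=c_S(t)-\sum_{i\in S}p_i^S(t[i])\qquad(|S|>1).
\end{aligned}
$$
The marginal conditions give, for every $\mu\in L(F)$,
$$\langle c^w,\mu\rangle=\langle c,\mu\rangle.\tag{1}$$

**Definition 3.1** *A shift $w$ is* valid *if $c^w$ is nonnegative at $\varnothing$ and at every live entry. The corresponding* SAC transformation *replaces each of these costs by $\min\{k,c^w(e)\}$. Dead entries keep cost $k$. A sequence of transformations ends if $c_\varnothing$ reaches $k$.*

A SAC transformation preserves equivalence. An assignment using a dead entry keeps cost $k$. For any other assignment the sum of costs is unchanged by (1), and capping nonnegative terms at $k$ does not affect the capped sum.

Deleting a value $a$ with $c_\varnothing+c_i(a)\ge k$, as node consistency does, needs no separate rule. It suffices to move all of $c_\varnothing$ into $c_i$ and then move it back.

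## 4 Optimal sequences

We first describe the entries that no sequence can forbid. If a point $\mu$ survives a transformation, an entry $e$ in its support cannot receive a cost above $\langle c,\mu\rangle/\mu(e)$. This suggests the following definition.

**Definition 4.1** *A set $F$ of live entries is* stable *if every $e\in F$ has a* witness*, that is, a point $\mu\in L(F)$ with*
$$\langle c,\mu\rangle<k\,\mu(e).$$
*The* kernel *$K$ of $P$ is the union of all stable sets, and*
$$\beta(P)=\min\Big\{k,\ \min_{\mu\in L(K)}\langle c,\mu\rangle\Big\}.$$

The kernel is itself stable, since $L(F)$ grows with $F$. Hence $\beta(P)<k$ if and only if $K$ is nonempty.

**Theorem 4.2** *Let $P$ be a WCSP with rational costs and finite $k$, of any arity, given by its live entries. The largest value of $c_\varnothing$ reachable from $P$ by a finite sequence of SAC transformations is $\beta(P)$. A sequence of at most $2N+1$ transformations reaching it can be found in polynomial time.*

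The proof uses two lemmas. We assume $c_\varnothing<k$, the other case being trivial.

**Lemma 4.3** *Suppose $K\neq\emptyset$. After any sequence of SAC transformations, all entries of $K$ are live, and the resulting costs $d$ satisfy $\langle d,\mu\rangle=\langle c,\mu\rangle$ for every $\mu\in L(K)$. In particular $d_\varnothing\le\beta(P)$.*

**Proof:** We use induction on the length of the sequence. Suppose the claim holds for $d$, and let $w$ be valid for $d$. Let $e\in K$ have witness $\mu\in L(K)$. All terms of $\langle d^w,\mu\rangle$ are nonnegative, so
$$d^w(e)\,\mu(e)\le\langle d^w,\mu\rangle=\langle d,\mu\rangle=\langle c,\mu\rangle<k\,\mu(e).$$
Thus $d^w(e)<k$. Likewise $d^w_\varnothing\le\langle c,\mu\rangle<k$. Nothing is capped on $K\cup\{\varnothing\}$, so (1) preserves the cost of every point of $L(K)$. The last assertion follows from $d_\varnothing\le\langle d,\mu\rangle$. ■

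For a set $F$ of live entries, $e\in F\cup\{\varnothing\}$ and a rational $\theta\ge0$, let $\Sigma(F,e,\theta)$ be the following linear system in $w$:
$$c^w(e)\ge\theta,\qquad c^w(e')\ge0\ \text{ for all other } e'\in F\cup\{\varnothing\}.$$

**Lemma 4.4** *$\Sigma(F,e,\theta)$ has no rational solution if and only if some $\mu\in L(F)$ satisfies $\langle c,\mu\rangle<\theta\,\mu(e)$.*

**Proof:** By Farkas' lemma, the system is infeasible exactly when there are multipliers $y\ge0$ on $F\cup\{\varnothing\}$ which cancel every unknown and satisfy
$$\sum_{e'}y(e')c(e')<\theta\,y(e).$$
Extend $y$ by zero to the other entries. Cancelling $p_i^S(a)$ and $u_i$ means
$$y(i,a)=\sum_{t:\,t[i]=a}y(S,t),\qquad y(\varnothing)=\sum_a y(i,a).$$
If $y(\varnothing)=0$, these equations force $y=0$, which violates the strict inequality. We may therefore scale so that $y(\varnothing)=1$. The equations then say precisely that $y\in L(F)$. ■

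In Algorithm 1, the systems and the value $\theta$ always refer to the costs $c$ of the input.

**Algorithm 1:** An optimal sequence of SAC transformations

```
F ← the live entries of P
while Σ(F, e, k) has a solution w for some e ∈ F do
    apply w
    if the lower bound has reached k then stop
    apply −w
    F ← the entries that are still live
θ ← min{ k, min{ ⟨c, μ⟩ : μ ∈ L(F) } }
apply a solution of Σ(F, ∅, θ)
```

**Proof of Theorem 4.2:** No sequence exceeds $\beta(P)$. This is Lemma 4.3 if $K\ne\emptyset$, and otherwise $\beta(P)=k$.

At each test of the loop, $F$ is the set of live entries, and the current costs on $F\cup\{\varnothing\}$ are those of the input. Indeed, under this invariant the shift $w$ is valid and kills $e$. Unless the algorithm stops, neither the constant nor the surviving entries have been capped. Hence $-w$ is valid and restores their costs. Each iteration removes an entry, so there are at most $N$ iterations.

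If the algorithm stops inside the loop, it has reached $k\ge\beta(P)$. Otherwise, at the end of the loop, Lemma 4.4 gives every $e\in F$ a witness in $L(F)$. Thus $F\subseteq K$, and Lemma 4.3 gives $F=K$. So $\theta=\beta(P)$. By Lemma 4.4 the last system is feasible, and applying its solution reaches $\beta(P)$.

The algorithm solves $O(N^2)$ linear programs. They are built from the input costs, $k$ and $\theta$, so the sizes of the numbers do not accumulate between iterations. Each program has polynomial size and can be solved in polynomial time [Karmarkar, 1984]. ■

As an example, consider 2-coloring a triangle. There are three variables with domain $\{a,b\}$, and we take $k=2$ and $c_\varnothing=1$. Equal colors on an edge cost $k$, and all other costs are 0. The uniform point has cost 1, so no single transformation raises $c_\varnothing$. Now perform the following operations in order.

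1. UnaryProject$(1,-1)$ lowers $c_\varnothing$ to 0 and puts a unit on each of $(1,a)$ and $(1,b)$.
2. Project$(\{1,2\},1,b,-1)$ and Project$(\{1,2\},2,a,1)$ carry the second unit to $(2,a)$.
3. Project$(\{2,3\},2,a,-1)$ and Project$(\{2,3\},3,b,1)$ carry it to $(3,b)$.
4. Project$(\{1,3\},3,b,-1)$ and Project$(\{1,3\},1,a,1)$ carry it to $(1,a)$, which now costs 2 and is dead.
5. Propagating this deletion kills $(2,b)$, then $(3,a)$, then $(1,b)$.

Finally UnaryProject$(1,2)$ gives $c_\varnothing=k$, which proves infeasibility. With $k=\infty$, this triangle is the example used by [Cooper *et al.*, 2007] to show a limit of SAC transformations.

## 5 Properties

Let $F_0$ be the set of live entries of $P$. By Lemma 4.4, the best bound given by one transformation is the OSAC bound
$$\lambda(P)=\min\Big\{k,\min_{\mu\in L(F_0)}\langle c,\mu\rangle\Big\}.$$

**Theorem 5.1** *We have $\lambda(P)\le\beta(P)\le\mathrm{opt}(P)$. Alternating OSAC with node consistency never gives more than $\lambda(P)$. For every integer $d\ge2$ there is a binary WCSP with three variables, $\lambda(P)=1$ and $\beta(P)=d$.*

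**Proof:** The inequalities follow from $K\subseteq F_0$ and from the preservation of equivalence.

Suppose $\lambda(P)<k$, and let $\mu$ attain it. After OSAC we have $c_\varnothing=\lambda(P)$, so by (1) every entry in the support of $\mu$ has cost 0. Node consistency deletes none of these entries. Nor does the propagation of deletions, because a support is arc consistent. The point $\mu$ is still available with the same cost, and the argument repeats.

For the last claim take $D=\mathbb Z_d$, $k=d$, $c_\varnothing=1$ and the hard constraints $x_2=x_1$, $x_3=x_2$, $x_1=x_3+1$. The only point of $L(F_0)$ is the uniform one. It has $\langle c,\mu\rangle=1=k\mu(e)$ for every live $e$, so $K=\emptyset$. ■

The theorem also applies to problems posed with an infinite upper bound. Choose a finite $k$ larger than $c_\varnothing$ plus the sum of the largest finite costs of the functions. Run Algorithm 1, and read $k$ as $\infty$ in its output. The result is equivalent to the original problem, with a lower bound at least that of OSAC.

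The bound $\beta$ can be strengthened by a trivial change to the input. For rational $M\ge0$, the *padded* problem $P^M$ has upper bound $k+M$, constant $c_\varnothing+M$, and the same live entries as $P$ with the same costs. Then $\mathcal V_{P^M}=\mathcal V_P+M$, so
$$\beta_M(P)=\beta(P^M)-M$$
is a polynomial time lower bound on $\mathrm{opt}(P)$. In terms of the costs of $P$, the witness condition in $P^M$ reads
$$\langle c,\mu\rangle+M(1-\mu(e))<k\,\mu(e).\tag{2}$$
Hence $\beta_M(P)$ is nondecreasing in $M$.

Some assumption on the representation is needed in Theorem 4.2.

**Theorem 5.2** *If the identically zero function on all the variables may be included without listing its tuples, then deciding whether $\beta(P)<k$ is NP-hard.*

**Proof:** Write 3-coloring of a graph with at least three vertices using hard binary constraints. Take $k=2$ and $c_\varnothing=1$, and add the zero function on $X$. If the graph is colorable, then $\beta(P)\le1$.

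Conversely, if $\beta(P)<2$, the kernel contains an entry $(X,t)$. Its witness has $\mu_X(t)>1/2$, so $\mu_i(t[i])>1/2$ for all $i$. Then $\mu_{ij}(t[i],t[j])>0$ on every edge, and $t$ is a proper coloring. ■

## 6 Languages solved exactly

A *language* $\Gamma$ is a set of functions $D^m\to\mathbb Q_{\ge0}\cup\{\infty\}$. An *instance* of $\Gamma$ is a sum of a nonnegative rational constant and of functions from $\Gamma$ applied to variables. Grouping its terms by their sets of variables gives functions $g_S$. The WCSP with costs $\min\{k,g_S\}$ is said to be *over* $\Gamma$.

An $n$-ary *fractional polymorphism* of $\Gamma$ is a probability distribution $\omega$ on operations $f:D^n\to D$ such that
$$\mathbb E_{f\sim\omega}\,\varphi\big(f(t_1,\dots,t_n)\big)\le\frac1n\sum_{j=1}^n\varphi(t_j)\tag{3}$$
for all $\varphi\in\Gamma$ and all tuples $t_j$ of finite cost. Operations act coordinatewise. The operations having positive probability in some fractional polymorphism form a set $\mathrm{supp}(\Gamma)$. It is a *clone*: it contains the projections and is closed under composition [Thapper and Živný, 2017, Lemma 2.8].

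An operation $f$ is *idempotent* if $f(x,\dots,x)=x$, and *cyclic* if rotating its arguments does not change it. We call it a *WNU* if
$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).$$
The language satisfies the *bounded width condition* (BWC) if $\mathrm{supp}(\Gamma)$ contains a WNU, not necessarily idempotent, of every arity at least 3.

**Theorem 6.1** *Let $\Gamma$ satisfy the BWC, and let $P$ be a WCSP over $\Gamma$ with finite upper bound $k$.*

*(a) If $\beta(P)\ge k/2$, then $\beta(P)=\mathrm{opt}(P)$.*

*(b) For every $M\ge k$, $\beta_M(P)=\mathrm{opt}(P)$.*

*The constant $1/2$ in (a) cannot be lowered. Conversely, if a finite language violates the BWC, then some WCSP $P$ over it has $\beta_M(P)<\mathrm{opt}(P)$ for all $M\ge0$.*

We will see that a nonempty kernel with $\beta(P)\ge k/2$ is cycle consistent. The main work is to show that, under the BWC, this is enough to make the linear program exact.

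### Cycle consistency

A *closed walk* at $i$ is a sequence $i_0,S_1,i_1,\dots,S_l,i_l$ with $l\ge1$, $i_0=i_l=i$ and $i_{j-1},i_j\in S_j$. A *realization* in $F$ from $a$ to $b$ consists of tuples $t_j\in F_{S_j}$ with
$$t_1[i_0]=a,\qquad t_j[i_j]=t_{j+1}[i_j]\ \ (j<l),\qquad t_l[i_l]=b.$$
The set $F$ is *cycle consistent* if:

- each $F_S$ is nonempty and projects onto $F_i$ for every $i\in S$;
- every closed walk at $i$ has a realization in $F$ from $a$ to $a$, for every $a\in F_i$.

A point $\mu$ defines a *random realization* of any closed walk. Draw $t_1$ from $\mu_{S_1}$, and draw each $t_{j+1}$ from $\mu_{S_{j+1}}$ conditioned on agreeing with $t_j$ at $i_j$. This realization lies in the support of $\mu$, and both of its endpoints have distribution $\mu_i$.

We use two published results.

**(A)** A clone of idempotent operations on a finite set $A$ which contains a WNU of arity at least 3 contains a cyclic operation of every prime arity greater than $|A|$ [Barto and Kozik, 2012].

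**(B)** If $F$ is cycle consistent and the relations $F_S$ are all preserved by idempotent WNUs of every arity at least 3, then some assignment has all its entries in $F$. This is the main theorem of [Kozik, 2021] (Theorem 3.3 in arXiv:1605.00565), combined with the characterization of bounded width in [Barto and Kozik, 2014].

Call $F$ *closed* if each $F_S$ is preserved by $\mathrm{supp}(\Gamma)$. The next lemma is a standard consequence of (A) and (B); for (i), see also [Kozik and Ochremiak, 2015]. We include a proof because we do not assume idempotence.

**Lemma 6.2** *Let $\Gamma$ satisfy the BWC.*

*(i) $\Gamma$ has a fractional polymorphism of some arity $n>|D|$ which uses only cyclic operations.*

*(ii) Every closed cycle consistent set $J$ contains all the entries of some assignment.*

**Proof:** Choose a unary $\rho\in\mathrm{supp}(\Gamma)$ whose image $A$ has minimum size. Replacing $\rho$ by a power, we may assume that it fixes $A$ pointwise. Take the members of $\mathrm{supp}(\Gamma)$ that preserve $A$ and are idempotent on it, and let $\mathcal A$ be the clone of their restrictions to $A$.

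Let $f\in\mathrm{supp}(\Gamma)$ be a WNU. By minimality of $A$, the map $s(x)=\rho(f(\rho(x),\dots,\rho(x)))$ permutes $A$. Choose $j\ge1$ such that $s^j$ is the identity on $A$. Then $s^{j-1}\circ\rho\circ f$ restricts to a WNU in $\mathcal A$. So $\mathcal A$ has WNUs of all arities at least 3.

For (ii), the relations $\rho(J_S)=J_S\cap A^S$ are preserved by $\mathcal A$. They form a cycle consistent set, since $\rho$ maps realizations to realizations. Now apply (B).

For (i), take a prime $n>|D|$. By (A), $\mathcal A$ has an $n$-ary cyclic operation. Applying $\rho$ to each of its arguments gives a cyclic member of $\mathrm{supp}(\Gamma)$. It has probability $\varepsilon>0$ in some fractional polymorphism $\omega_0$.

Given an $n$-ary fractional polymorphism $\omega$, draw $h\sim\omega_0$ and $f\sim\omega$ independently. Form $h(f_0,\dots,f_{n-1})$, where $f_j$ is $f$ with its arguments rotated by $j$ places. Two applications of (3) show that this defines a fractional polymorphism. The new operation is cyclic whenever $h$ or $f$ is. Thus the probability of a noncyclic operation is multiplied by at most $1-\varepsilon$. Iterate, and take a limit point in the compact set of $n$-ary fractional polymorphisms. ■

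### Exactness of the linear program

Call a function with values in $\mathbb Q\cup\{\infty\}$ *admissible* if it satisfies (3) for every fractional polymorphism of $\Gamma$. Admissibility is preserved by sums, positive rational multiples, adding constants, and adding or identifying variables. It is also preserved by minimizing over some of the variables, as one sees by applying (3) to minimizing extensions.

The $0/\infty$ indicator of a relation preserved by $\mathrm{supp}(\Gamma)$ is admissible. In the other direction, the zero set of a nonnegative admissible function is preserved by $\mathrm{supp}(\Gamma)$.

An *objective on $F$* is a family $g=(g_S)$ of admissible functions with $g_S$ finite exactly on $F_S$. Let $\mathrm{Min}(g)$ be the face of $L(F)$ on which $\langle g,\cdot\rangle$ is minimum. Constant terms play no role here and are omitted.

**Lemma 6.3** *Let $F$ be the support of a point of $L(F)$, and let $g$ be an objective on $F$. Let $J$ be the union of the supports of the points of $\mathrm{Min}(g)$. For each scope $S$ there is an admissible $\varphi_S\ge0$ which is finite exactly on $F_S$ and zero exactly on $J_S$.*

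**Proof:** Averaging vertices gives a rational $\mu\in\mathrm{Min}(g)$ with support $J$ and a rational $\nu\in L(F)$ with support $F$. Let $q=\max_S|F_S|$. Let $\sigma_S$ be the distribution of a list of $2q$ independent tuples, the first $q$ drawn from $\mu_S$ and the last $q$ from $\nu_S$. Let $R$ be a common denominator of all the probabilities in all the $\sigma_S$.

Make $R$ copies of every scope $S$, and label exactly $R\sigma_S(\ell)$ of them by each list $\ell$. The copies of $\{i\}$ serve as copies of the variable $i$. For $i\in S$, projecting lists to $i$ sends $\sigma_S$ to $\sigma_i$. So there is a bijection $\pi_{S,i}$ from the copies of $S$ to those of $i$ which respects the projection of labels. For $S=\{i\}$ take the identity.

An assignment $y$ to all the variable copies gives each copy $s$ of $S$ the tuple $y_s=(y(\pi_{S,i}(s)))_{i\in S}$. Let $\mu^y_S(t)$ be the fraction of copies of $S$ with $y_s=t$. Since the $\pi_{S,i}$ are bijections, $\mu^y$ satisfies the marginal conditions. The function
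$$W(y)=\frac1R\sum_S\ \sum_{s\text{ a copy of }S}g_S(y_s)-\langle g,\mu\rangle$$
is admissible. It is finite exactly when $\mu^y\in L(F)$, and it then equals $\langle g,\mu^y\rangle-\langle g,\mu\rangle$. Hence $W\ge0$, with equality exactly when $\mu^y\in\mathrm{Min}(g)$.

Let $y^j$ give each variable copy the $j$th item of its label. Then $y^j_s$ is the $j$th item of the label of $s$. Consequently $\mu^{y^j}=\mu$ for $j\le q$, and $\mu^{y^j}=\nu$ for $j>q$.

Fix a copy $s$ of $S$ whose label contains all of $J_S$ in its first half and all of $F_S$ in its second half. Such a label has positive probability. Put
$$\varphi_S(t)=\min\{W(y):y_s=t\}.$$
This function is admissible and nonnegative. The assignments $y^j$ show that it is zero on $J_S$ and finite on $F_S$. Conversely, $y_s=t$ puts $(S,t)$ in the support of $\mu^y$. So $\varphi_S(t)<\infty$ implies $t\in F_S$, and $\varphi_S(t)=0$ implies $t\in J_S$. ■

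**Theorem 6.4** *Let $\Gamma$ satisfy the BWC, and let $g=(g_S)$ be an instance of $\Gamma$. Let $E$ be a cycle consistent set of entries on which $g$ is finite, and suppose that $E$ is the support of a point of $L(E)$. Then some assignment has cost at most $\min_{\mu\in L(E)}\langle g,\mu\rangle$.*

**Proof:** *Step 1: passing to a closed set.* Call a set *good* if it satisfies the hypotheses on $E$. A union of two good sets is good, as one can average the two points.

Let $F$ be good and let $f\in\mathrm{supp}(\Gamma)$ be $m$-ary. Then the entries $(S,f(t_1,\dots,t_m))$ with $t_j\in F_S$ also form a good set:

- Their costs are finite by (3).
- They are the support of the point obtained by applying $f$ to $m$ independent samples from a point with support $F$.
- Applying $f$ to realizations from $a_j$ to $a_j$ gives a realization from $f(a_1,\dots,a_m)$ to itself.

A maximal good set $F\supseteq E$ is therefore closed. Adding to each $g_S$ the indicator of $F_S$ makes $g$ an objective on $F$. Since $L(E)\subseteq L(F)$, it suffices to find an assignment in $\mathrm{Min}(g)$.

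*Step 2: choosing a face.* Among the objectives $g'$ on $F$ with $\mathrm{Min}(g')\subseteq\mathrm{Min}(g)$, choose one for which $\mathrm{Min}(g')$ is minimal under inclusion. This is possible because $L(F)$ has finitely many faces.

Let $\delta$ be a unary admissible function which is finite on $F_i$. Then
$$\mu\mapsto\sum_{a\in F_i}\mu_i(a)\delta(a)\quad\text{is constant on }\mathrm{Min}(g').\tag{4}$$
Otherwise, adding a sufficiently small positive multiple of $\delta$ to $g'_i$ would select a proper face of $\mathrm{Min}(g')$.

Apply Lemma 6.3 to $g'$ to obtain $J$ and the functions $\varphi_S$. Fix $\mu\in\mathrm{Min}(g')$ with support $J$. The set $J$ is closed, since $J_S$ is the zero set of $\varphi_S$.

*Step 3: $J$ is cycle consistent.* The condition on projections holds because $J$ is a support. Fix a closed walk at $i$. Let $h(a,b)$ be the minimum of $\sum_j\varphi_{S_j}(t_j)$ over its realizations in $F$ from $a$ to $b$, and put $\delta(a)=h(a,a)$.

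Both functions are admissible and nonnegative. We have $h(a,b)=0$ exactly when there is a realization in $J$ from $a$ to $b$. Since $F$ is cycle consistent, $\delta$ is finite on $F_i$. We must show that $\delta$ vanishes on $J_i$.

Let $\omega$, of arity $n>|D|$, be given by Lemma 6.2(i). Let $\mu'_S$ be the distribution of $f(t_1,\dots,t_n)$, where $f\sim\omega$ and the $t_j\sim\mu_S$ are all independent. Then $\mu'\in L(F)$, and (3) gives $\langle g',\mu'\rangle\le\langle g',\mu\rangle$. So $\mu'\in\mathrm{Min}(g')$, and (4) yields
$$\sum_{b\in J_i^n}\Big(\prod_{j}\mu_i(b_j)\Big)\Big[\frac1n\sum_j\delta(b_j)-\mathbb E_{f\sim\omega}\,\delta(f(b))\Big]=0.$$
Each product is positive, and each bracket is nonnegative by (3). Hence
$$\mathbb E_{f\sim\omega}\,\delta(f(b))=\frac1n\sum_j\delta(b_j)\qquad\text{for all }b\in J_i^n.\tag{5}$$

Now fix $a\in J_i$. The two endpoints of the random realization defined by $\mu$ have the same distribution $\mu_i$. Their joint distribution is thus a circulation on $J_i$, with positive flow through $a$. Decomposing it into simple cycles gives a directed cycle $a=a_1,\dots,a_m$, with $1\le m\le|D|$, on whose arcs $h$ is zero.

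Write $n=qm+r$ with $q\ge1$ and $0\le r<m$. Let $b\in J_i^n$ consist of $q$ repetitions of $(a_1,\dots,a_m)$ followed by $r$ copies of $a$. Consider the $n$ pairs $(b_j,b_{j+1})$, with indices modulo $n$. Of these, $qm$ are arcs of the cycle and the other $r$ equal $(a,a)$. A cyclic operation $f$ maps these pairs to $(f(b),f(b))$. Applying (3) to $h$ therefore gives
$$\mathbb E_{f\sim\omega}\,\delta(f(b))\le\frac rn\,\delta(a).$$
But $a$ occurs $q+r$ times in $b$, so (5) gives
$$\mathbb E_{f\sim\omega}\,\delta(f(b))\ge\frac{q+r}n\,\delta(a).$$
As $q\ge1$ and $\delta(a)$ is finite, $\delta(a)=0$.

*Step 4: an optimal assignment.* By Lemma 6.2(ii), some assignment $x$ has all its entries in $J$. Since $\mu$ has support $J$, we can write $\mu=\varepsilon x+(1-\varepsilon)\mu''$ with $0<\varepsilon<1$ and $\mu''\in L(F)$. As $\mu$ minimizes $\langle g',\cdot\rangle$, so does $x$. Thus $x\in\mathrm{Min}(g')\subseteq\mathrm{Min}(g)$. ■

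### Proof of Theorem 6.1

*Parts (a) and (b).* Let $M\ge0$ satisfy $\beta(P^M)\ge(k+M)/2$. This holds with $M=0$ in (a). It holds in (b) because $\beta(P^M)\ge M\ge(k+M)/2$. We show that $\beta_M(P)\ge\mathrm{opt}(P)$; the reverse inequality always holds.

Let $K$ be the kernel of $P^M$. If it is empty, then $\beta_M(P)=k$ and we are done. Otherwise every $e\in K$ has a witness $\mu\in L(K)$, for which
$$\mu(e)>\frac{\langle c,\mu\rangle+M}{k+M}\ge\frac{\beta(P^M)}{k+M}\ge\frac12.$$
The average of these witnesses has support $K$.

Take $a\in K_i$, a witness $\mu$ for $(i,a)$, and a closed walk at $i$. Each endpoint of the random realization equals $a$ with probability greater than $1/2$. With positive probability both do. Hence $K$ is cycle consistent.

The entries of $K$ are live in $P$, so their costs are those of the underlying instance of $\Gamma$. Theorem 6.4 gives
$$\mathrm{opt}(P)\le\min_{\mu\in L(K)}\langle c,\mu\rangle=\beta_M(P).$$

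*Sharpness.* The hard disequality on two values is preserved by the majority of the first three arguments, which is a WNU in every arity at least 3. So it satisfies the BWC. Take the triangle of Section 4 with $k=2$ and $c_\varnothing=1-\varepsilon$, for rational $0<\varepsilon<1$. The uniform point is a witness for every live entry. Thus $\beta(P)=1-\varepsilon$, whereas $\mathrm{opt}(P)=2$.

*Converse.* Let $\Gamma$ be finite, with arities at most $r$, and suppose it violates the BWC. By [Thapper and Živný, 2017, Theorem 3.3], no fixed level of the Sherali–Adams hierarchy solves $\Gamma$. At level $2r$, this gives an instance $g$ with optimum $v^*\le\infty$, together with distributions $\tau_U$ on $D^U$ for all sets $U$ of at most $2r$ variables. These distributions agree under marginalization, and $\mu=(\tau_S)_S$ has cost $v<v^*$.

Let $F$ be the support of $\mu$. For $e=(S,t)\in F$ and a scope $T$, let $\mu^e_T$ be the marginal on $T$ of $\tau_{S\cup T}$ conditioned on $t$. Then $\mu^e\in L(F)$ and $\mu^e(e)=1$. Put $B=\max_e\langle g,\mu^e\rangle$, which is finite.

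For a large enough integer $m$, there is a rational $k$ with
$$(m-1)v+B<k\le mv^*.$$
Let $P$ consist of $m$ disjoint copies of $g$, with upper bound $k$. Then $\mathrm{opt}(P)=k$. Every entry of $F$ costs at most $B$, so its copies are live.

For a copy of $e$, use $\mu^e$ on its own copy of the instance and $\mu$ on all the others. This point gives that entry probability 1 and has cost below $k$, so it satisfies (2) for every $M$. The copies of $F$ therefore form a stable set of $P^M$, and $\beta_M(P)<k$. ■

## 7 Related works

The linear program behind OSAC goes back to Schlesinger; see [Werner, 2007]. [Cooper *et al.*, 2010] develop OSAC further and introduce the cheaper virtual arc consistency. Up to merging functions with equal scopes, the OSAC program is dual to the basic linear programming relaxation. That relaxation solves a language exactly when the language has symmetric fractional polymorphisms of all arities [Kolmogorov *et al.*, 2015].

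The BWC is more general. For example, every language containing all $\{0,1\}$-valued unary functions either satisfies it or is NP-hard. The relaxation used by [Thapper and Živný, 2017] to solve BWC languages has a distribution on every triple of variables. Fixed levels of the Lasserre hierarchy solve no further finite languages [Thapper and Živný, 2018].

The closest result to Theorem 6.4 is due to [Kolmogorov *et al.*, 2017]. They show that, given a cyclic fractional polymorphism, the basic relaxation is exact once every value belonging to no feasible assignment has been removed. Their theorem covers more languages, but its hypothesis is global. Under the BWC, Theorem 6.4 replaces that hypothesis by conditions which SAC transformations can enforce.

Two ideas in its proof have precedents. Viewing rational points of the local polytope as assignments of a finite cover, as in Lemma 6.3, is familiar from [Vontobel and Koetter, 2005]. [Kozik and Živný, 2026] study an arc consistent instance inside a cycle consistent one, and charge a cost for realizations that leave it, in their work on approximation under a conservative majority polymorphism.

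Deleting values by means of dual solutions is the principle of cost-based filtering [Focacci *et al.*, 1999], and suboptimal dual solutions are known to be useful for this [Sellmann, 2004]. Theorem 4.2 determines exactly what such deletions achieve within soft arc consistency. Requiring $\mu(e)=1$ in a witness, and ignoring costs, gives the constraint-wise singleton test of [Ciardo and Živný, 2023].

Singleton arc consistency has also been used to go beyond OSAC. [Dlask *et al.*, 2023] use transformations that need not preserve equivalence, and [Lev-Ran *et al.*, 2026] add ternary scopes. Algorithm 1 keeps both equivalence and the original scopes.

## 8 Conclusion

With rational costs, a finite upper bound and explicitly listed tuples, the best lower bound reachable by soft arc consistency can be computed in polynomial time. Reaching it may require lowering $c_\varnothing$ temporarily in order to saturate a tuple. After padding, the bound is exact on a finite language precisely when that language satisfies the bounded width condition.

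These results are theoretical, and we report no experiments. Algorithm 1 may solve quadratically many linear programs, so a practical version would need cheaper ways of finding saturating shifts. The example of Section 4 suggests looking first at shifts that carry $c_\varnothing$ around a closed walk.
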